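# Curvature Obstructs the Subformula Property in Differentiable Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiable logics translate specifications into loss functions. Affeldt et al. ask whether one such logic can combine good algebra, good gradients and a Gentzen-style proof theory. We show that the last two aims conflict.

Consider a logic on a real interval with a dense set of truth constants. Suppose that its conjunction and disjunction are continuous, restrict to real analytic operations on the interior, and are fully true exactly when their Boolean counterparts are. If the conjunction is shadow-lifting, then no sound and complete hypersequent calculus of finite width and rank has the subformula property. Finite width means that each rule involves boundedly many sequents and applies beside any hypersequent. Finite rank means that sequents are evaluated by analytic tests on boundedly many sums. No algebraic law is assumed, and the calculus may have infinitely many rules.

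The obstruction is the curvature of a web. It is the only obstruction for logics with finitely many continuous, piecewise analytic connectives, one of which is analytic and shadow-lifting along the diagonal. Such a logic has a calculus as above exactly when a change of scale makes all its connectives piecewise linear. Finally, for rational $\nu>0$ and rational constants, the valid hypersequents of $\mathrm{STL}_\nu$ are recursively enumerable if and only if the real exponential field is decidable.

## 1 Introduction

A differentiable logic gives each formula a real truth value, so that a neural network can be trained against a specification by gradient descent. Training needs connectives that pass a gradient to each argument. Varnai and Dimarogonas [19] call this requirement *shadow-lifting*. Reasoning about specifications needs a calculus, preferably a complete one whose proofs mention only subformulas of the goal.

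Affeldt, Bruni, Komendantskaya, Ślusarz and Stark [1] compare the existing logics along an algebraic, an analytic and a proof-theoretic axis. They identify DL2 [8] and product logic as the candidates for success on all three. However, their calculi for both logics leave out the smooth disjunction $\oplus$. They prove soundness, leave completeness of their new calculi to future work, and give no calculus for Yager logic or $\mathrm{STL}_\nu$.

*Can a better choice of rules or connectives close this gap?* The following example shows where the difficulty lies.

**Example 1.1.** In DL2, truth values lie in $(-\infty,0]$, with $x\odot y=x+y$ and $x\oplus y=-xy$. Take indices modulo $n$, and form the hypersequent with the $n^2$ components
$$x_{i,j-1}\oplus y_{i-1,j}\ \vdash\ x_{i,j}\oplus y_{i,j}.$$
If every component failed, we would have $x_{i,j}y_{i,j}>x_{i,j-1}y_{i-1,j}\ge 0$ for all $i,j$. Multiplying these inequalities gives a contradiction, so the hypersequent is valid. This argument uses a product of unboundedly many values, whereas a DL2 sequent can only add them.

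We prove that bounded rules cannot get around this example using subformulas alone. We also prove that a small-scale copy of it occurs in every logic whose connectives are curved, in a sense taken from web geometry. Our contributions, for logics with a dense set of truth constants, are as follows.

1. A curved logic has no sound and complete calculus of finite width and rank with the subformula property.
2. A logic is curved whenever it has a smooth, adequate conjunction and disjunction, the former shadow-lifting. This covers DL2 and product logic with $\oplus$. The logic $\mathrm{STL}_\nu$ is also curved, as is Yager logic with $\oplus$ and parameter other than $1$.
3. Within a broad class of piecewise analytic, shadow-lifting logics, such a calculus exists exactly for those that are piecewise linear after a change of scale.
4. With rational parameter and constants, $\mathrm{STL}_\nu$ has an effective, sound and complete proof system for hypersequents exactly when Tarski's exponential function problem has a positive answer.

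Sections 2 and 3 give the definitions, and Section 4 states the theorems. Sections 5, 6 and 7 contain the algebraic, analytic and proof-theoretic parts of the argument. Section 8 treats $\mathrm{STL}_\nu$. Section 9 reviews earlier work, and Section 10 concludes.

## 2 Preliminaries on differentiable logics and their calculi

Throughout, "analytic" means real analytic.

**Definition 2.1 (Logic).** A *logic* consists of an interval $T\subseteq\mathbb R$ with nonempty interior $I$, and a set of connectives $T^k\to T$. We require that its constants name a dense subset of $I$. A *valuation* assigns values in $T$ to the variables, and $[\![\varphi]\!]$ is the resulting value of a formula $\varphi$.

The syntax of [1] supplies such constants through comparisons of real numbers. For $0<c<1$, the formula $c\le 0$ has value $-c$ in DL2, and $1=c$ has value $2c/(1+c)$ in the fuzzy logics. In $\mathrm{STL}_\nu$, the formula $0\le c$ has value $c$. The first identity holds for all $c>0$, and the last for all real $c$.

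**Definition 2.2 (Properties of connectives).** A binary connective is *shadow-lifting* if both its partial derivatives are positive at $(p,p)$ for every $p\in I$. It is *smooth* if it is continuous on $T^2$ and restricts to an analytic map $I^2\to I$.

If $T$ has a greatest element $\top$, a conjunction $C$ and a disjunction $D$ are *adequate* when
$$C(x,y)=\top\iff x=\top\text{ and }y=\top,\qquad D(x,y)=\top\iff x=\top\text{ or }y=\top.$$

Calculi differ in how they interpret the commas of a sequent, so we do not fix one interpretation.

**Definition 2.3 (Reading, rank).** A *sequent* $\sigma$ lists formulas $\varphi_1,\dots,\varphi_l$, and holds when their values lie in a specified set $X_\sigma\subseteq T^l$. A *reading* is a collection of sequents that includes all *simple* sequents $\varphi\vdash\psi$, which mean $[\![\varphi]\!]\le[\![\psi]\!]$.

A reading has *rank* $r\ge1$ if, for every $\sigma$ and near every point of $I^l$, there are functions $s_1,\dots,s_r$ such that:

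- each $s_j$ is a finite sum of analytic functions, each depending on at most $r$ coordinates;
- the signs of finitely many analytic functions of $(s_1,\dots,s_r)$ determine membership in $X_\sigma$.

The readings in [1] for DL2, product logic and Łukasiewicz logic have rank at most $2$. So does product logic with $\odot$ on the left of a sequent and $\oplus$ on the right. Real weights, strict comparisons and log-sum-exp aggregates also give finite rank. The Gödel reading, by minimum and maximum, is treated separately in Proposition 7.2.

**Definition 2.4 (Calculus, width).** A *hypersequent* is a finite set of sequents, read as a disjunction. It is *valid* if it holds under every valuation. A *rule* is a tuple of hypersequents $(H_1,\dots,H_m;H_0)$ with $m\ge0$. It permits the inference
$$\frac{G\mid H_1\quad\cdots\quad G\mid H_m}{G\mid H_0}$$
for every hypersequent $G$.

A *calculus* is any set of rules, together with external weakening. It has *width* $K\ge1$ if $H_0\cup\dots\cup H_m$ contains at most $K$ sequents in every rule. It is *sound and complete* if it derives exactly the valid hypersequents. It has the *subformula property* if every derivable hypersequent has a derivation using only subformulas of its formulas.

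A *subformula calculus* is a sound and complete calculus of finite width, for a reading of finite rank, that has the subformula property.

External contraction and exchange are built into this definition. All calculi in [1] have finite width. The set of rules need not be schematic or computable, sequents may be arbitrarily long, and cuts on subformulas are allowed.

## 3 Mathematical background on germs and webs

A formula is *analytic at* $a\in I^k$ if each of its subformulas defines an analytic function with values in $I$ near $a$. An analytic germ is *regular* if each of its partial derivatives is either nonzero at the base point or identically zero.

If a regular germ $f$ depends on $x_k$, we can *solve* $f(x_1,\dots,x_k)=y$ for $x_k$. The solution is a regular germ in $x_1,\dots,x_{k-1},y$.

**Definition 3.1 (Constructible germs).** The class $\mathcal C$ is the least class of germs that

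- contains the regular germs of formulas analytic at the base point, and
- is closed under composition and under solving its regular members.

Variables and named constants belong to $\mathcal C$. By induction, every germ in $\mathcal C$ has a representative whose germs at all nearby points are in $\mathcal C$. We may therefore move a base point slightly so that its coordinates are named.

A binary germ $F$ is *nondegenerate* if $F_xF_y\ne0$ at its base point. The level curves of $x$, $y$ and $F$ then form a web [5]. We put
$$\operatorname{curv}F=\partial_x\partial_y\log|F_x/F_y|.$$
Changing coordinates separately in the two arguments and the value multiplies this quantity by a nonvanishing factor.

If $\operatorname{curv}F\equiv0$, then $F_x/F_y=f'(x)/g'(y)$ for some local coordinates $f,g$. Hence
$$h(F(x,y))=f(x)+g(y)\tag{1}$$
for a local coordinate $h$. When $F\in\mathcal C$, we call $f$ an *additive coordinate*. Exchanging the arguments, or solving for $x$, shows that $g$ and $h$ are additive coordinates too.

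**Definition 3.2 (Curved logic).** A logic is *curved* if $\operatorname{curv}F\not\equiv0$ for some nondegenerate $F\in\mathcal C$. Otherwise it is *flat*.

## 4 Overview of the approach and main results

**Theorem 4.1 (Curvature obstruction).** *A curved logic has no subformula calculus. More precisely, it has valid hypersequents $\mathcal H_n$, consisting of $O(n^2)$ simple sequents of bounded size, with the following property. If $n\ge4r^2K+2$, then no sound and complete calculus of width $K$ and rank $r$ derives $\mathcal H_n$ using only its subformulas.*

**Theorem 4.2 (Shadow-lifting forces curvature).** *The following logics are curved, and so have no subformula calculus:*

1. *every logic with a smooth, adequate conjunction and disjunction whose conjunction is shadow-lifting;*
2. *$\mathrm{Yager}_p$ with both $\odot$ and $\oplus$, for $p>0$ and $p\ne1$;*
3. *$\mathrm{STL}_\nu$, for $\nu>0$.*

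Call a connective *piecewise analytic* if there are finitely many connected open sets, with dense union in $I^k$, on each of which it is either constant or analytic with values in $I$.

**Theorem 4.3 (Dichotomy).** *Suppose that a logic has, besides constants in $I$, finitely many connectives, all nonconstant, continuous and piecewise analytic. Suppose that one of them is binary, shadow-lifting and analytic near the diagonal of $I^2$. The following are equivalent.*

- *(a) The logic has a subformula calculus.*
- *(b) The logic is flat.*
- *(c) There is an analytic $\kappa:I\to\mathbb R$ with $\kappa'>0$ in which every connective $F$ is piecewise linear. That is, at each point of $I^k$, the value $\kappa(F(\bar x))$ equals one of finitely many affine functions of $\kappa(x_1),\dots,\kappa(x_k)$.*

In (c), $\kappa$ is extended to the endpoints of $T$ by taking limits.

**Theorem 4.4 (Effective proof systems for STL).** *Let $\nu>0$ be rational. Let $V_\nu$ be the set of valid hypersequents of $\mathrm{STL}_\nu$ that consist of simple sequents with rational constants. Then $V_\nu$ is Turing equivalent to the first-order theory of the real exponential field $\mathbb R_{\exp}$. Moreover, $V_\nu$ is recursively enumerable if and only if that theory is decidable.*

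| Logic, with truth constants | Curved | Subformula calculus |
|---|---|---|
| DL2 without $\oplus$ | no | yes |
| DL2 with $\oplus$ | yes | no |
| Product logic with $\oplus$ | yes | no |
| $\mathrm{Yager}_p$ with $\oplus$, $p\ne1$ | yes | no |
| $\mathrm{STL}_\nu$, $\nu>0$ | yes | no |

*Table 1. Consequences for the logics of [1]. In the first row, $\top$ abbreviates $c\Rightarrow c$ for a constant $c$.*

The proof of Theorem 4.1 has three steps. We first construct an approximate multiplication from curvature. We then use it to state a version of Example 1.1 on a torus, with one valuation for each vertex at which the failure can be placed. Finally, we show that each sequent has the same truth value under most of these valuations. A rule of bounded width preserves these majority values, but every component of $\mathcal H_n$ is false for the majority.

## 5 Algebraic properties of constructible germs

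### 5.1 Expressing germs by inequalities

A *system* is a finite set of strict inequalities $\varphi<\psi$ between formulas. It has no solution exactly when the hypersequent formed by the corresponding sequents $\psi\vdash\varphi$ is valid.

**Definition 5.1.** A real analytic germ $P(\bar x)$ at $a$ is *expressible* if there are a system $S(\bar x,\bar w)$ and an analytic map $W$ such that:

- all formulas of $S$ are analytic at $(a,W(a))$;
- for all $\bar x$ near $a$,
$$\exists\bar w\ S(\bar x,\bar w)\quad\Longrightarrow\quad P(\bar x)>0\quad\Longrightarrow\quad S(\bar x,W(\bar x)).$$

**Lemma 5.2.** *If $f,g\in\mathcal C$ have the same base point and the same value there, then $f-g$ is expressible.*

*Proof.* Call a germ $f$ at $a$ *comparable* if both $f(\bar x)-y$ and $y-f(\bar x)$ are expressible at $(a,f(a))$. The generators of $\mathcal C$ are comparable.

Suppose that $g$ solves a regular comparable germ $f$ for its last variable. Then $g(\bar x,y)-z$ has the sign of $y-f(\bar x,z)$, up to a fixed sign. Hence $g$ is comparable.

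Next let $f$ be regular and comparable, and let $g_1,\dots,g_k$ be comparable. We express $P=f(\bar g(\bar x))-y$. Introduce variables $w_i$, and use constants to confine them to small intervals around $g_i(a)$. Choose these intervals so that $f$ is monotone in each variable there and the systems for $f$ and the $g_i$ apply. Using those systems, require
$$y<f(\bar w),\qquad w_i<g_i(\bar x)\ \text{ if }\partial_if>0,\qquad w_i>g_i(\bar x)\ \text{ if }\partial_if<0.$$
These conditions imply $P>0$. Conversely, if $P>0$, they hold for
$$w_i=g_i(\bar x)-\theta\,\operatorname{sign}(\partial_if)\,P,$$
where $\theta>0$ is a sufficiently small constant. These witnesses are analytic, and so are their compositions with the witnesses of the subsystems. The case of $-P$ is symmetric. Thus $f(\bar g)$ is comparable.

Now consider the class of germs $f$ such that $f(\bar g)$ is comparable whenever all $g_i$ are. It is closed under composition, its members are comparable, and it contains every regular comparable germ. It therefore contains $\mathcal C$.

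Finally, express $f-g>0$ by $g<w<f$, with $w$ confined near the common value and with witness $w=(f+g)/2$. ∎

### 5.2 Multiplication from curvature

Let $F\in\mathcal C$ be nondegenerate at a named point $(a,b)$. Define $\tau$ and $*$ by
$$F(a,\tau(y))=F(y,b),\qquad F(x*y,\,b)=F(x,\tau(y)).\tag{2}$$
Both belong to $\mathcal C$, and $a$ is a two-sided unit for $*$. The germ $*$ differs from $F$ only by coordinate changes. If $F$ has the form (1), then $*$ is addition in the coordinate $f-f(a)$.

**Lemma 5.3.** *A curved logic has a named value $a$ with the following property. Write truth values as offsets from $a$. Then $\mathcal C$ contains an operation $*$ with unit $0$, and a germ*
$$m(x,y,z)=xyz\,u(x,y,z),$$
*where $u$ is analytic and $u(0)>0$.*

*Proof.* Choose $F$ and a named point $(a,b)$ at which $\operatorname{curv}F\ne0$, and form $*$ by (2). Since $0$ is its unit,
$$x*y=x+y+xy\,(c_0+c_1x+c_2y+\cdots).$$
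Its curvature at the origin is $2(c_1-c_2)$. Hence $c=c_1-c_2$ is nonzero.

Define $\ominus\in\mathcal C$ by $(x\ominus y)*y=x$. Then $x\ominus y$ is $x-y$ times an analytic germ with value $1$ at the origin. Put
$$\delta(x,y)=(x*y)\ominus(y*x),\qquad m(x,y,z)=\delta(x*y,z)\ominus\bigl(\delta(x,z)*\delta(y,z)\bigr).$$
The germ $\delta$ vanishes on both axes, and its leading term is $c\,xy(x-y)$. It follows that $m$ vanishes whenever one argument is $0$, so $m$ is divisible by $xyz$. Its cubic part is
$$c\,\bigl[(x+y)z(x+y-z)-xz(x-z)-yz(y-z)\bigr]=2c\,xyz.$$
If $c<0$, exchange the two arguments of the outer $\ominus$. ∎

## 6 Analytic properties of flat logics

**Lemma 6.1.** *Let the logic be flat.*

1. *Any two additive coordinates at the same point are affine functions of each other.*
2. *Suppose that some binary connective $C$ is shadow-lifting and analytic near the diagonal of $I^2$. Then there is an analytic $\kappa:I\to\mathbb R$ with $\kappa'>0$ in which every regular germ of $\mathcal C$ is affine.*

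*Proof.* (1) Move the base points to named points, and normalise both coordinates to vanish at the common one. Work in the first coordinate. By (2), $\mathcal C$ contains $+$, and also the operation $\circ$ that is addition in the second coordinate.

Let $k\in\mathcal C$ be unary, with $k(0)=0$ and $k'(0)>0$, and put $q=1/k'$. For $N=1,2$, the germ $k(x+y)+Nx$ is nondegenerate and lies in $\mathcal C$. The ratio of its partial derivatives is $1+Nq(x+y)$. Flatness gives $(\log(1+Nq))''=0$, that is,
$$q''+N\bigl(qq''-(q')^2\bigr)=0\qquad(N=1,2).$$
Hence $q''=0$ and $q'=0$. So $k$ is linear.

Apply this to $k(x)=(ix)\circ(jx)$ for positive integers $i,j$. We obtain $(ix)\circ(jx)=ix+jx$, so $\circ$ equals $+$ by analyticity. The change between the two coordinates is therefore additive, and hence linear. By analytic continuation, the coordinates are also affinely related at the original point.

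(2) The connective $C$ supplies an additive coordinate $f$ at every point of $I$. By (1), the quotient $f''/f'$ does not depend on the choice of $f$, so it defines an analytic function on $I$. Let $\kappa$ solve $\kappa''/\kappa'=f''/f'$ with $\kappa'>0$. Every additive coordinate is then affine in $\kappa$. By equation (1), so is every nondegenerate germ in $\mathcal C$.

Let $F\in\mathcal C$ be regular and nonconstant at $a$. Consider the regular germ $G(\bar x,y)=C(F(\bar x),y)$ at $(a,F(a))$. It depends on at least two variables. Choose any two such variables and fix all others at named values. The resulting germ is nondegenerate, and hence affine in $\kappa$. By density, all second derivatives of $G$ in this coordinate vanish. Since $C$ is locally affine with nonzero slopes, $F$ is affine. ∎

*Proof of Theorem 4.2(1).* Suppose that the logic is flat, and work in the coordinate $\kappa$. The conjunction is affine near a diagonal point, and hence on all of $\kappa(I)^2$:
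$$C(x,y)=a_0+a_1x+a_2y,\qquad a_1,a_2>0.$$
The disjunction maps $I^2$ into $I$, and tends to $\top$ when either argument does. It therefore depends on both arguments, and is nondegenerate at some point. So, on all of $\kappa(I)^2$,
$$D(x,y)=b_0+b_1x+b_2y,\qquad b_1,b_2\ne0.$$

Let $s=\sup\kappa(I)$. If $s=\infty$, letting $y\to\infty$ gives $C(x,\top)=\top$ for interior $x$, contrary to adequacy. If $s<\infty$, then $D(x,\top)=\top$ gives $b_0+b_1x+b_2s=s$ for all interior $x$, contrary to $b_1\ne0$. ∎

*Proof of Theorem 4.2(2).* Where they are not truncated, the Yager connectives are
$$x\odot y=1-\bigl((1-x)^p+(1-y)^p\bigr)^{1/p},\qquad x\oplus y=(x^p+y^p)^{1/p}.$$
Thus $(1-x)^p$ and $x^p$ are both additive coordinates at every point of $(0,1)$. Their quotients $f''/f'$ are $(1-p)/(1-x)$ and $(p-1)/x$, which differ unless $p=1$. Apply Lemma 6.1(1). ∎

Part (3) is proved in Section 8.

## 7 Proof-theoretic properties

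### 7.1 The hard hypersequents

Fix a curved logic, and write truth values as offsets as in Lemma 5.3. By Lemma 5.2, the germ
$$P(x,y,x',y')=m(x,x,y)-\bigl(m(x',x',y')*m(x',x',y')\bigr)$$
is expressible. Let $S$ be a system that expresses it, with witness $W$.

The two terms of $P$ are $u(0)x^2y$ and $2u(0)x'^2y'$, each up to a factor tending to $1$ at the origin. We can therefore choose a named offset $\varepsilon>0$ such that, for arguments in $(0,\varepsilon)$,
$$\exists\bar w\ S(x,y,x',y',\bar w)\ \Longrightarrow\ x^2y>x'^2y',\tag{3}$$
$$x^2y>3x'^2y'\ \Longrightarrow\ S\bigl(x,y,x',y',W(x,y,x',y')\bigr).\tag{4}$$

For $n\ge2$, consider the directed torus with vertex set $(\mathbb Z/n)^2$. Its horizontal edges are $(i,j)\to(i,j+1)$, and its vertical edges are $(i,j)\to(i+1,j)$. A *line* is the cycle of horizontal edges in one row, or of vertical edges in one column. Every edge belongs to exactly one line.

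The system $\Sigma_n$ has a variable $x_e$ for each edge $e$, subject to $0<x_e<\varepsilon$. At each vertex $v$ it has a copy of $S$ with fresh auxiliary variables $\bar w_v$. In this copy, $x,y$ are the variables of the outgoing horizontal and vertical edges, and $x',y'$ are those of the incoming ones. Put
$$\mathcal H_n=\{\psi\vdash\varphi:\ (\varphi<\psi)\in\Sigma_n\}.$$

If $\Sigma_n$ had a solution, multiplying the inequalities (3) over all vertices would make a positive number greater than itself. Hence $\mathcal H_n$ is valid.

### 7.2 Valuations that a sequent can rarely distinguish

**Lemma 7.1.** *Fix a reading of rank $r$. Let $\mathcal S\supseteq\mathcal H_n$ be a finite set of sequents built from subformulas of $\mathcal H_n$. There are valuations $p_v$, one for each vertex, and sets $\Lambda(\sigma)$ of at most $4r^2$ lines, one for each $\sigma\in\mathcal S$, such that:*

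1. *each $\sigma\in\mathcal S$ has constant truth value on a neighbourhood of each $p_v$;*
2. *each $\sigma\in\mathcal S$ has the same truth value at all $p_v$ for which $v$ lies on no line of $\Lambda(\sigma)$;*
3. *each sequent of $\mathcal H_n$ holds at $p_v$ for at most one $v$.*

*Proof.* **Coordinates.** Put $x_e=\xi_e$ on horizontal edges and $x_e=\xi_e^2$ on vertical edges. Put $\bar w_v=W+\bar\eta_v$, where $W$ is evaluated at the four edges of $v$. Write $z=(\xi,\eta)$.

Every subformula of $\mathcal H_n$ becomes an analytic germ at $z=0$, with values in $I$, that involves at most four edge coordinates. The map from $z$ to valuations is open wherever all $\xi_e$ are positive.

For an inequality $\varphi<\psi$ of $\Sigma_n$, call $[\![\psi]\!]-[\![\varphi]\!]$ its *slack*. The restriction of each slack to $\eta=0$ is a nonzero germ. This is clear for the bounds on $x_e$, and follows from (4) for the other inequalities.

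**Weights.** For a real vector $\gamma$ indexed by the coordinates of $z$, let $(\partial\gamma)_v$ be the sum of its entries on the edges leaving $v$, minus the sum on the edges entering $v$. The $\eta$-entries are ignored. Since the torus is connected, the image of $\partial$ consists of all vectors with sum zero. The kernel $Z$ is a rational subspace, and contains the indicator vector of every line.

Choose $\alpha\in Z$ with positive entries and lying in no proper rational subspace of $Z$. Give the monomial $z^\mu$ the weight $\alpha\cdot\mu$. For a nonzero germ $f$, let $\operatorname{in}f$ be the sum of its terms of least weight. This is a polynomial.

We may take the edge entries of $\alpha$ in $(1,2)$ and the $\eta$-entries arbitrarily large. We do so in such a way that every slack has the same initial part as its restriction to $\eta=0$.

By the choice of $\alpha$, if $z^\mu$ and $z^{\mu'}$ have equal weight, then $\zeta\cdot\mu=\zeta\cdot\mu'$ for all $\zeta\in Z$. This has two consequences.

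- **(A)** Monomials of equal weight have equal total degree in the edges of each line.
- **(B)** Adding an element of $Z$ to $\gamma$ multiplies $(\operatorname{in}f)(\exp\gamma)$ by a positive number. Here $\exp$ is applied coordinatewise.

**The lines of a sequent.** Fix $\sigma\in\mathcal S$. By Definition 2.3, its truth value near $z=0$ is determined by the signs of finitely many germs $f=\Phi(s_1,\dots,s_r)$. Every monomial of every $s_j$ involves at most $4r$ edge coordinates.

Choose a maximal subfamily of the $s_j$, say $s_1,\dots,s_k$, such that
$$\omega=ds_1\wedge\dots\wedge ds_k\ne0.$$
For $k=0$, take $\omega=1$. Maximality gives $ds_j\wedge\omega=0$ for every $j$. Hence $df\wedge\omega=0$ for every $f$ as above.

Expand differential forms in the basis $d\log z_i$, whose elements have weight zero. Every monomial of $\omega$ involves at most $4r^2$ edge coordinates. Moreover, a term that contains $d\log z_i$ has a monomial divisible by $z_i$. By (A), all monomials of the initial part $\operatorname{in}\omega$ meet the same lines. Let $\Lambda(\sigma)$ be this set of at most $4r^2$ lines.

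We claim that, for nonzero $f$, the polynomial $\operatorname{in}f$ involves no edge outside these lines. Taking the part of lowest possible weight in $df\wedge\omega=0$ gives
$$d(\operatorname{in}f)\wedge\operatorname{in}\omega=0.$$
Let $e$ be an edge outside the lines of $\Lambda(\sigma)$. Then $d\log\xi_e$ does not occur in $\operatorname{in}\omega$. Collecting the terms that contain it yields
$$\xi_e\,\frac{\partial(\operatorname{in}f)}{\partial\xi_e}\;d\log\xi_e\wedge\operatorname{in}\omega=0.$$
Since $d\log\xi_e\wedge\operatorname{in}\omega\ne0$, the partial derivative vanishes. This proves the claim.

**The valuations.** Let $\beta$ assign a number $\beta_u>1$ to each vertex $u$. For each vertex $v$, let $b^v$ be the vector with sum zero that agrees with $\beta$ away from $v$. Using a fixed linear right inverse of $\partial$, choose $\gamma^v$ with $\partial\gamma^v=b^v$.

Let $\mathcal F$ be the finite set consisting of the nonzero germs $f$ above, the slacks, and the restrictions of the slacks to $\eta=0$. For fixed $v$, the map $(\beta,\zeta)\mapsto\gamma^v+\zeta$, with $\zeta\in Z$, is open. A nonzero polynomial cannot vanish on an open set. By (B), the condition $(\operatorname{in}f)(\exp\gamma^v)\ne0$ therefore holds for a dense open set of $\beta$. Choose $\beta$ so that it holds for all $f\in\mathcal F$ and all $v$.

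Define $p_v$ by
$$z_i=\exp(\gamma^v_i)\,t^{\alpha_i}.$$
Take $t>0$ small enough that these points lie in all the neighbourhoods used above, that $x_e<\varepsilon$ for every edge, and that each $f\in\mathcal F$ has at $p_v$ the sign of $(\operatorname{in}f)(\exp\gamma^v)$. These signs are nonzero, which gives (1).

For (2), let $v=(i,j)$ and $v'=(i',j')$ lie on no line of $\Lambda(\sigma)$. The directed path from $v$ along row $i$, and then along column $j'$ to $v'$, uses no edge of those lines. The vector $b^v-b^{v'}$ is supported on $\{v,v'\}$ and has sum zero. Hence $\gamma^v-\gamma^{v'}$ is a multiple of the indicator of this path, plus an element of $Z$. By the claim and (B), every germ that determines $\sigma$ has the same sign at $p_v$ and $p_{v'}$.

For (3), the bounds on $x_e$ hold at every $p_v$. At a vertex $u\ne v$, the valuation $p_v$ gives
$$x^2y/(x'^2y')=\exp(2\beta_u)>3.$$
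By (4), the slacks of the copy of $S$ at $u$ are positive when $\eta$ is replaced by $0$. This replacement does not change their initial parts, so they are positive at $p_v$ as well. The corresponding sequents therefore fail at $p_v$. ∎

### 7.3 Negative results

*Proof of Theorem 4.1.* We first note a property of every sound and complete calculus:

$(\dagger)$ *There is no rule $(H_1,\dots,H_m;H_0)$ and interior valuation $p$ such that $H_1,\dots,H_m$ hold near $p$ while $H_0$ fails at $p$.*

Indeed, suppose that there were. Choose a small open box around $p$ with named endpoints, on which $H_1,\dots,H_m$ hold. Let $G$ be the hypersequent of simple sequents saying that the valuation lies outside this box. Each $G\mid H_i$ is valid, and hence derivable. Then $G\mid H_0$ is derivable, although it fails at $p$.

Now suppose that $\mathcal H_n$ has a derivation from its subformulas, with $n\ge4r^2K+2$. Apply Lemma 7.1 to the set of sequents in this derivation. Call $\sigma$ *accepted* if it holds at those $p_v$ for which $v$ lies on no line of $\Lambda(\sigma)$.

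We show by induction that every hypersequent in the derivation contains an accepted sequent. External weakening preserves this property. Consider an inference by a rule $(H_1,\dots,H_m;H_0)$, and suppose that its conclusion $G\mid H_0$ contains no accepted sequent. By induction, each of $H_1,\dots,H_m$ contains one.

The rule involves at most $K$ sequents, and these exclude at most $4r^2K<n$ lines. Choose a vertex $v$ on none of those lines. Near $p_v$, exactly the accepted sequents of the rule hold. So $H_1,\dots,H_m$ hold there and $H_0$ fails, contradicting $(\dagger)$.

Consequently, $\mathcal H_n$ contains an accepted sequent $\sigma$. At least two rows and two columns lie outside $\Lambda(\sigma)$, so $\sigma$ holds at $p_v$ for more than one $v$. This contradicts Lemma 7.1(3). ∎

The other reading used in [1] interprets $\Gamma\vdash\Delta$ as $\min[\![\Gamma]\!]\le\max[\![\Delta]\!]$. It does not help schematic calculi either.

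**Proposition 7.2.** *Fix a curved logic and the Gödel reading. Suppose that a calculus consists of all instances of a set of rule schemes, each with at most $K$ list variables and at most $K$ displayed formulas. If it is sound and complete, it lacks the subformula property.*

*Proof.* Take $n\ge36K^2+2$, and apply Lemma 7.1 with $r=1$ to all simple sequents between subformulas of $\mathcal H_n$. Write $\varphi\preceq\psi$ when $\varphi\vdash\psi$ is accepted. On any $3K$ subformulas, $\preceq$ agrees with the order of their values near some $p_v$. In particular, $\preceq$ is a total preorder.

Call $\Gamma\vdash\Delta$ accepted if $\varphi\preceq\psi$ for some $\varphi\in\Gamma$ and $\psi\in\Delta$. In a rule instance, replace each nonempty list substituted for a list variable by a least and a greatest member of that list. This does not change which sequents are accepted. It produces an instance with at most $3K$ formulas, in which acceptance agrees with truth near some $p_v$. The preceding induction now applies. ∎

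### 7.4 A calculus for piecewise linear logics

*Proof of Theorem 4.3.* The implication (a)⇒(b) is Theorem 4.1.

**(b)⇒(c).** Take $\kappa$ from Lemma 6.1. On a piece where a connective $F$ is nonconstant, it is regular at some point. Hence $\kappa(F)$ is affine on that whole piece. On every other piece, $\kappa(F)$ is constant, possibly infinite.

Consider the closures in $I^k$ of the pieces with finite values, and of those with infinite values. By continuity, their respective unions are disjoint closed sets that cover $I^k$. Since $I^k$ is connected and $F$ is nonconstant, no piece has an infinite value. This proves (c).

**(c)⇒(a).** We adapt the completeness arguments for Abelian logic [13] and Riesz spaces [11]. Work in the coordinate $\kappa$, and let $J$ be the interval of finite truth values. By continuity, each connective maps $J^k$ into $J$ and is piecewise linear there.

As sequents, take formal sums $E=c_0+\sum_i c_i\varphi_i$ with real coefficients. Let $X_E$ be the closure of the set of finite solutions of $c_0+\sum_i c_it_i\ge0$. Identify $\varphi\vdash\psi$ with $\psi-\varphi$. This reading has rank $1$. Each sequent holds on a closed set of valuations, so validity can be tested on valuations into $J$.

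A continuous piecewise linear function on a convex domain is a minimum of maxima of its affine components [15]. Take the following rules.

- **(ax)** Infer any valid sequent whose formulas are all variables.
- **(split)** From $cE+c'E'$, with $c,c'>0$, infer $E\mid E'$.
- **($F$)** For a connective or constant $F$ and $c\ne0$, write $cF=\min_i\max_j\ell_{ij}$. From the hypersequents $\{E+\ell_{ij}(\bar\varphi)\}_j$, one for each $i$, infer $E+cF(\bar\varphi)$.

These rules preserve truth under each valuation into $J$, so the calculus is sound. If each connective has at most $N$ affine components, its width is at most $\max(3,N+1)$.

The rules ($F$) are invertible. Applied backwards, each replaces a sequent by finitely many sequents with fewer occurrences of connectives and constants. This process terminates by the multiset ordering. It therefore reduces a valid hypersequent to valid hypersequents $E_1\mid\dots\mid E_m$ in variables only.

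For such a hypersequent, the image of $J^k$ under $(E_1,\dots,E_m)$ is convex and misses the open negative orthant. By separation, some convex combination of the $E_i$ is nonnegative on $J^k$. That combination is an axiom. Applications of (split) and external weakening finish the derivation, which uses only subformulas. ∎

**Example 7.3.** Smoothness of the disjunction cannot be dropped from Theorem 4.2(1). In DL2, replace $\oplus$ by
$$D(x,y)=\max\bigl(\tfrac12(x+y),\,2x,\,2y\bigr).$$
This connective is idempotent and shadow-lifting, and it forms an adequate pair with $\odot$. The resulting logic has a subformula calculus by Theorem 4.3. However, $D$ passes no gradient to $y$ on the open region $y<3x$.

## 8 STL and the real exponential field

The logic $\mathrm{STL}_\nu$ [1, 19] has $T=\mathbb R$ and conjunctions of every arity. For rational $\nu$, its connectives are effectively definable in $\mathbb R_{\exp}$. We need only the conjunction of the constant $1$ with arguments greater than $1$:
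$$\bigwedge(1,x_1,\dots,x_k)=\frac{1+\sum_ix_iw(x_i)}{1+\sum_iw(x_i)},\qquad w(x)=e^{-\nu(x-1)}.$$

Put $u_z(x)=(x-z)w(x)$. The conjunction equals $z$ exactly when $\sum_iu_z(x_i)=z-1$. At such a point, its derivative in $x_i$ is a positive multiple of
$$u_z'(x_i)=w(x_i)\bigl(1-\nu(x_i-z)\bigr).$$

### 8.1 Constructing exponentiation

**Lemma 8.1.** *Suppose that $\sum_iu_z(x_i)=\sum_ju_z(x'_j)$ at a point where $z$ and all $x_i,x'_j$ exceed $1$, and no $x_i$ or $x'_j$ equals $z+1/\nu$. Then the germ that solves this equation for $x_1$, in terms of $z$ and the other variables, belongs to $\mathcal C$.*

*Proof.* We have $u_z(z)=0$ and $u_z'(z)>0$. For a large integer $N$, there is therefore a $y$ near $z$ with
$$\sum_iu_z(x_i)+Nu_z(y)=z-1.$$
The formulas $\bigwedge(1,\bar x,y,\dots,y)$ and $\bigwedge(1,\bar x',y,\dots,y)$, with $N$ copies of $y$, both have value $z$ there. Both are regular. Solve the second for $y$, solve the first for $x_1$, and compose. ∎

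*Proof of Theorem 4.2(3).* Choose a rational $a>1$ different from $2+1/\nu$ and $3+1/\nu$. For $z=2,3$, apply Lemma 8.1 to
$$u_z(x_1)+u_z(a)=u_z(x)+u_z(y)$$
at $x_1=x=y=a$. This shows that $u_2$ and $u_3$ are additive coordinates at $a$. Since $u_2'/u_3'$ is nonconstant, the logic is curved by Lemma 6.1(1). ∎

From now on, $\nu$ and all named constants are rational.

**Lemma 8.2.** *There are a rational $c_0$ and a local coordinate $\kappa$, with $\kappa(c_0)=0$, in which $\mathcal C$ contains the germs $X+Y$, $XY$ and $e^X-1$ at the origin, and the constant $1/N$ for arbitrarily large integers $N$.*

*Proof.* **A binary germ.** The function $u_2$ increases from $0$ on $[2,2+1/\nu]$, and then decreases towards $0$. Fix $x_0\in(2,2+1/\nu)$. For $x$ near $x_0$, let $\tau(x)>2+1/\nu$ satisfy $u_2(\tau(x))=u_2(x)$. Lemma 8.1 gives $\tau\in\mathcal C$, and $\tau'<0$.

The function $d(x)=w(x)-w(\tau(x))$ satisfies $d>0$ and $d'<0$. For $z>2$, the equation $u_z(c)+u_z(x)=u_z(\tau(x))$ is equivalent to
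$$\Psi(c,z)=d(x),\qquad\text{where}\quad\Psi(c,z)=\frac{u_z(c)}{z-2}=\frac{u_2(c)}{z-2}-w(c).\tag{5}$$

Take a rational $c_0$ slightly greater than $2$. The function $\Psi(c_0,\cdot)$ decreases from $\infty$ to $0$ on $(2,c_0]$. So (5) holds at $(c_0,z_1,x_0)$ for some $z_1\in(2,c_0)$. Moving $x_0$ slightly, we may assume that $z_1$ is rational. If $c_0$ is close enough to $2$, then Lemma 8.1 applies at this point, and $u_2'(c_0)\ne0$.

The solution $c=G(z,x)$ of (5) is thus in $\mathcal C$. It is regular, because $\Psi_c$, $\Psi_z$ and $d'$ are nonzero. Solving for $x$ gives $d^{-1}\circ\Psi\in\mathcal C$. Hence $\mathcal C$ contains
$$B(c,z)=G\bigl(z_1,d^{-1}(\Psi(c,z))\bigr).$$

In the coordinate $\kappa_0(c)=\Psi(c,z_1)-\Psi(c_0,z_1)$, addition and subtraction belong to $\mathcal C$ by Lemma 8.1. Moreover,
$$\kappa_0(B(c,z))=\Psi(c,z)-\Psi(c_0,z_1).$$

**Multiplication.** Put
$$\Delta(c)=u_2(c)-u_2(c_0),\qquad\zeta(z)=\frac1{z-2}-\frac1{z_1-2},$$
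and fix a rational $z_2\ne z_1$ close to $z_1$. Then $\mathcal C$ contains germs with the $\kappa_0$-values
$$\Psi(c,z)-\Psi(c_0,z)-\Psi(c,z_1)+\Psi(c_0,z_1)=\Delta(c)\zeta(z),$$
$$\Delta(c)\zeta(z_2),\qquad\text{and}\qquad\Psi(c_0,z)-\Psi(c_0,z_1)=u_2(c_0)\zeta(z).$$
The last two are invertible unary germs. Substituting their inverses into the first gives $(X,Y)\mapsto\lambda XY$, where $\lambda=1/(\zeta(z_2)u_2(c_0))$.

In the coordinate $\kappa=\lambda\kappa_0$, the class $\mathcal C$ therefore contains addition, subtraction and multiplication at all points near the origin.

**Exponentiation.** Put $s=-\nu(c-c_0)$. The number $\rho=\lambda w(c_0)=1/(\zeta(z_2)(c_0-2))$ is rational, and
$$\kappa(B(c,z_i))=\rho\left(\frac{(c-z_i)e^s}{z_i-2}-\frac{c_0-z_1}{z_1-2}\right)\qquad(i=1,2).\tag{6}$$

Call a real germ $h(c)$ at $c_0$ *representable* if $\kappa^{-1}(h/N)\in\mathcal C$ for all positive multiples $N$ of some positive integer. Division by $N$ is obtained by solving repeated addition. So $\kappa\circ f$ is representable whenever $f\in\mathcal C$ has its value close to $c_0$.

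Representable germs are closed under rational linear combinations and products. By solving multiplication, they are also closed under quotients of germs that do not vanish at $c_0$.

For a rational $c'\ne c_0$ near $c_0$, the nonzero constant $\kappa(c')$ is representable. Dividing it by itself shows that $1$ is representable, which supplies the constants $1/N$. By (6), both $(c-z_1)e^s$ and $(c-z_2)e^s$ are representable. Hence so are $e^s$, $ce^s$, $c$ and $s$.

For a suitable $N$, we thus have germs in $\mathcal C$ with $\kappa$-values $s/N$ and $(e^s-1)/N$. The first is invertible. Composing division by $N$, this inverse, the second germ and multiplication by $N$ gives $X\mapsto e^X-1$. ∎

### 8.2 The reduction

An *exponential polynomial* is an element of $\mathbb Z[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}]$.

**Lemma 8.3.** *Given exponential polynomials $R_1,\dots,R_l$ and an integer $b\ge1$, one can compute a hypersequent that belongs to $V_\nu$ if and only if no $\bar x\in(-b,b)^n$ makes all $R_j$ positive.*

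*Proof.* Work in the coordinate of Lemma 8.2. By Lemma 5.2, fixed systems express the strict comparisons of a variable $Z$ with $X+Y$, with $XY$ and with $e^X-1$, for all arguments in some interval $(0,\varepsilon)$. We may take $\varepsilon<1$ with $\kappa^{-1}(\varepsilon)$ rational.

Fix a constant $q=1/N$ from Lemma 8.2 with $e^q-1<\varepsilon$. The conditions $Z<q$ and $Z>q$ are also expressed by fixed systems, using an intermediate variable confined near $q$.

Substitute $x_i=bN(X_i-X_i')$, with $X_i,X_i'\in(0,q)$, and clear the positive denominators $e^{X_i'}$. Each condition $R_j>0$ becomes $P_j>Q_j$. Here $P_j$ and $Q_j$ are polynomials with nonnegative integer coefficients in the new variables $X$ and the quantities $e^X-1$.

Add $1$ to both sides, and multiply by $q^k$. For a computable $k\ge1$, both sides can then be evaluated by circuits with gates $q$, $e^X-1$, $\times$ and $+$ whose values all lie in $(0,\varepsilon)$. Indeed, each scaled monomial is at most $q^k$, so it suffices that $q^k$ times the sum of the coefficients be less than $\varepsilon$.

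Give each gate a fresh variable in $(0,\varepsilon)$. In the left circuit, require this variable to be less than the gate's operation applied to the variables of its inputs. In the right circuit, require it to be greater. Finally, require the left output to exceed the right output.

All the operations are continuous and increasing on positive arguments. These conditions are therefore satisfiable exactly when $P_j>Q_j$. Take the hypersequent associated with the union of all the systems. ∎

We use two published results, neither of which assumes any conjecture.

- **(MW)** There is a recursive set of sentences true in $\mathbb R_{\exp}$ which, together with the true existential sentences, axiomatises the theory of $\mathbb R_{\exp}$ [12].
- **(W)** If an exponential polynomial $g$ in $n$ variables has a real zero, then it has one that is a nonsingular solution of a system $f_1=\dots=f_n=0$ of exponential polynomials [12, 20].

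*Proof of Theorem 4.4.* Since the connectives are effectively definable, $V_\nu$ reduces to the theory of $\mathbb R_{\exp}$.

For the converse, every existential sentence can be effectively rewritten, using extra variables, as $\exists\bar x\ g(\bar x)=0$ for an exponential polynomial $g$. A *certificate* for this sentence consists of exponential polynomials $f=(f_1,\dots,f_n)$, an invertible rational matrix $A$, a closed rational cube $Q$ and an integer $M$, such that:

- (i) the map $\mathcal N(\bar x)=\bar x-Af(\bar x)$ sends $Q$ into its interior;
- (ii) no interior point of $Q$ satisfies $g^2>M\sum_if_i^2$.

Given a certificate, Brouwer's theorem gives a zero of $f$ in the interior of $Q$. By (ii), it is a zero of $g$.

Conversely, suppose that $g$ has a zero. By (W), it has a zero $\bar x^*$ that is a nonsingular zero of some $f$. Choose a rational $A$ close to $Df(\bar x^*)^{-1}$, so that $\mathcal N$ has Lipschitz constant at most $1/4$ near $\bar x^*$ in the maximum norm. Then (i) holds for a small rational cube of radius $\delta$ whose centre is within $\delta/4$ of $\bar x^*$. On this cube,
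$$\|Af(\bar x)\|\ge\tfrac34\|\bar x-\bar x^*\|,\qquad|g(\bar x)|\le L\|\bar x-\bar x^*\|$$
for some $L$. So (ii) holds for large $M$.

Condition (i) is recursively enumerable, by numerical approximation on the compact cube. By Lemma 8.3, condition (ii) says that a computable hypersequent belongs to $V_\nu$. Thus the true existential sentences can be enumerated from any enumeration of $V_\nu$.

By (MW), all true sentences can then be enumerated. A sentence is decided by waiting for it or its negation to appear. Hence the theory of $\mathbb R_{\exp}$ is computable from $V_\nu$, and it is decidable if $V_\nu$ is recursively enumerable. ∎

Schanuel's conjecture implies that $\mathbb R_{\exp}$ is decidable [12]. It therefore implies that $V_\nu$ is decidable.

## 9 Related work

The closest earlier impossibility result is due to Varnai and Dimarogonas [19]: a conjunction cannot be associative, idempotent and shadow-lifting. It can be avoided by giving up an algebraic law. Theorem 4.2(1) assumes no such law, and concerns the proof-theoretic axis introduced in [1].

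Metcalfe, Olivetti and Gabbay [13] give cut-free calculi for Abelian, Łukasiewicz and product logic, the last without the probabilistic sum. Lucas and Mio [11] use real weights in hypersequents. The implication (c)⇒(a) of Theorem 4.3 adapts their methods. The new part of that theorem is its converse.

Bacci et al. [3] prove completeness results for a logic with both sums and products, using the Positivstellensatz. Capucci et al. [6] give quantitative calculi for smooth connectives, with cut-elimination and with completeness for a class of enriched algebraic models. Neither conflicts with Theorem 4.1, which concerns the subformula property together with completeness for hypersequents over the real truth values.

Other limits on Gentzen systems come from the syntactic shape of rules, through algebraic completions [7] or interpolation [2]. Our restriction is instead a width bound, as in proof complexity [4]. The torus is modelled on Tseitin's contradictions, whose binomial form was used by Grigoriev [9]. Long cancellation conditions already appear in the work of Scott and Suppes [17]. The additional difficulty here is that a single sequent may involve every variable, and Lemma 7.1 is designed for that case.

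Web curvature and the operation (2) are classical [5]. The contrast between linear and field-like behaviour parallels the Peterzil–Starchenko trichotomy [16]. Miltzow and Schmiermann [14] simulate multiplication at small scales from addition and curved constraints. Replacing a step-by-step construction by open conditions, as in Lemma 5.2, is familiar from proofs of Mnëv's universality theorem [18].

Isac et al. [10] relate the verification of neural networks with smooth activations to Tarski's problem, using specifications that contain arithmetic. In Theorem 4.4, arithmetic has to be recovered from the STL conjunction. Our certificates build on the use of nonsingular zeros and Newton approximation in [12].

## 10 Conclusions and future work

With a dense set of truth constants, smooth adequate connectives and a shadow-lifting conjunction rule out a subformula calculus. In particular, no choice of rules within Definitions 2.3 and 2.4 gives a subformula calculus for DL2 or product logic with $\oplus$. Under the hypotheses of Theorem 4.3, the logics that have such a calculus are exactly the piecewise linear ones, up to a change of scale. For $\mathrm{STL}_\nu$ with rational data, even an arbitrary effective, sound and complete proof system for hypersequents would settle Tarski's problem.

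The lower bound does not cover rules that introduce formulas other than subformulas, rules with freshness conditions on the side hypersequent, or arbitrarily nested sequent structures. A complete proof theory for the logics of Theorem 4.2 has to leave our format, and these are natural ways to do so. We also do not know whether Theorem 4.2(1) has an analogue for connectives that are only infinitely differentiable, since Lemma 7.1 relies on convergent power series.

## References

[1] R. Affeldt, A. Bruni, E. Komendantskaya, N. Ślusarz, K. Stark. A foundation for differentiable logics using dependent type theory. arXiv:2602.23878, 2026.

[2] A. Akbar Tabatabai, R. Jalali. Universal proof theory: semi-analytic rules and Craig interpolation. *Annals of Pure and Applied Logic* 176, 2025.

[3] G. Bacci, R. Mardare, P. Panangaden, G. Plotkin. Polynomial Lawvere logic. arXiv:2402.03543, 2024.

[4] E. Ben-Sasson, A. Wigderson. Short proofs are narrow—resolution made simple. *Journal of the ACM* 48, 2001.

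[5] W. Blaschke, G. Bol. *Geometrie der Gewebe*. Springer, 1938.

[6] M. Capucci, R. Atkey, M. L. Daggitt, C. Grellois, E. Komendantskaya. Adequate losses via quantitative linear logic. arXiv:2605.13348, 2026.

[7] A. Ciabattoni, N. Galatos, K. Terui. From axioms to analytic rules in nonclassical logics. *LICS*, 2008.

[8] M. Fischer, M. Balunović, D. Drachsler-Cohen, T. Gehr, C. Zhang, M. Vechev. DL2: training and querying neural networks with logic. *ICML*, 2019.

[9] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259, 2001.

[10] O. Isac, Y. Zohar, C. Barrett, G. Katz. DNN verification, reachability, and the exponential function problem. *CONCUR*, 2023.

[11] C. Lucas, M. Mio. Proof theory of Riesz spaces and modal Riesz spaces. arXiv:2004.11185, 2020.

[12] A. Macintyre, A. J. Wilkie. On the decidability of the real exponential field. In *Kreiseliana*, A K Peters, 1996.

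[13] G. Metcalfe, N. Olivetti, D. Gabbay. *Proof Theory for Fuzzy Logics*. Springer, 2008.

[14] T. Miltzow, R. F. Schmiermann. On classifying continuous constraint satisfaction problems. arXiv:2106.02397, 2021.

[15] S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie* 43, 2002.

[16] Y. Peterzil, S. Starchenko. A trichotomy theorem for o-minimal structures. *Proceedings of the London Mathematical Society* 77, 1998.

[17] D. Scott, P. Suppes. Foundational aspects of theories of measurement. *Journal of Symbolic Logic* 23, 1958.

[18] P. Shor. Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics*, AMS, 1991.

[19] P. Varnai, D. V. Dimarogonas. On robustness metrics for learning STL tasks. *American Control Conference*, 2020.

[20] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9, 1996.
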